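# Efficient Pricing Without Losers: Why Divisibility Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does efficient pricing of priority harm some agents, and what does protecting them cost? I study a large population with private values and quasilinear preferences, starting from equal allocation. Under randomization and free disposal, the worst-case ratio of the largest individual loss to the average gain equals an index of the technology's indivisibility. In particular, efficient pricing harms nobody in any population if and only if every policy can be run on a fraction of the agents while the rest keep the status quo. In that case, one extra tier turns any policy with a positive average gain into a Pareto improvement at no cost in surplus. For every finite index, I derive sharp bounds on the cost of limiting losses. On a multilane road with linear congestion, no commuter loses more than the average commuter gains. If values of time are also log-concave, a Pareto improvement retains $2/e$ of the efficient gain. Both bounds are sharp.

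*JEL classification*: D82, D47, D63, R48

*Keywords*: Pareto improvements, priority pricing, equity–efficiency tradeoff, indivisibility

## 1 Introduction

Proposals to charge for a faster lane or a shorter line are defended by their average gains and attacked for their individual losses. The usual reply is that the winners could compensate the losers. But willingness to pay is private information, so the losers cannot simply be identified and paid.

Kang and Dworczak (2026) show that losers can nonetheless be avoided. They consider technologies with *friction*, in which any dispersion in quality lowers average quality. Under their axioms, no two-tier system Pareto-improves on equal allocation, while some three-tier system does. Their construction uses a departure from equal allocation that may be very small, and they do not compare its gains with those of efficient pricing. This leaves the size of the equity–efficiency tradeoff open. Does the efficient system harm anyone? By how much? What share of its gains survives if nobody may lose?

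I show that the answers depend on whether a policy can be run at a smaller scale. Consider a *pilot* that applies the policy to a fraction $\theta$ of the agents and leaves the rest at the status quo quality. A technology is *divisible* if such pilots are always feasible. Service lines are divisible, because capacity can be split along with the customers. Road lanes are not. If only a fraction $\theta$ of commuters is redirected, then under linear congestion the differences in travel time also shrink by the factor $\theta$. In general, call a technology *$\kappa$-divisible* if pilots are feasible once quality differences are multiplied by $\theta^\kappa$. The smallest such $\kappa$ is its *indivisibility index*.

There are three main results. They concern a fixed continuum of agents whose utility is linear in expected quality and money, and budget-balanced mechanisms.

First, the index measures exactly how much harm efficient pricing can do. Suppose that the feasible set is closed and allows randomization and free disposal. Then the technology is $\kappa$-divisible *if and only if*, for every distribution of types, efficient pricing costs no agent more than $\kappa$ times the average gain. Types and qualities may have any finite dimension.

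Second, the index bounds the cost of protecting the losers, and one additional tier achieves the bound. With a divisible technology, any $n$-tier system with a positive average gain can be replaced by a Pareto improvement with at most $n+1$ tiers and at least as much surplus. With index $\kappa$ and one-dimensional log-concave types, a Pareto improvement retains the share $(1+\kappa)e^{-\kappa}$. For arbitrary distributions, I give the share that can be retained under any cap on the ratio of the largest loss to the average gain.

Third, for each $\kappa$, none of these shares can be improved over the class of $\kappa$-divisible technologies, even with unlimited tiers.

The intuition for the first result is that an agent's gain from efficient pricing equals her marginal contribution to the total gain. She loses exactly when adding agents like her, along with their share of the resources, would reduce that total. With a divisible technology this cannot happen, since newcomers can be left at the status quo. Conversely, an infeasible pilot identifies a group whose arrival reduces the total gain. If this group is added gradually, then at some point one of its members must lose.

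The index separates the four applications of Kang and Dworczak, all of which have friction.

| Application | Index, or worst-case ratio of largest loss to average gain |
|---|---|
| Waiting lines; public provision | $0$ |
| $N\ge2$ lanes, linear congestion | $1$ |
| $N\ge2$ lanes, delay proportional to $(\text{load})^\beta$, $\beta\ge1$ | between $1$ and $1/\big((1+\beta)^{1/\beta}-1\big)$, tending to the latter as $N\to\infty$ |
| Insurance under adverse selection, with costs fixed by rank | $\infty$ |

In the first row, efficiency never conflicts with protecting every agent. On a road with the standard quartic delay function, nobody loses more than $2.02$ times the average gain, whatever the distribution of values of time.

Section 2 presents the framework and Section 3 the main results. Section 4 treats the applications, and Section 5 concludes.

### 1.1 Related Literature

I take the description of a technology as a set of quality distributions, the applications, and the idea of a tier at the status quo quality from Kang and Dworczak (2026). Their question is whether a Pareto improvement exists. Mine is how it compares with the efficient outcome.

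It is classical that competitive trade from equal endowments is efficient and harms nobody (see Varian, 1974). Related results for priority service, partnerships, and queues appear in Chao and Wilson (1987), Cramton, Gibbons, and Klemperer (1987), and Gershkov and Schweinzer (2010). The sufficiency of divisibility in Theorem 1 belongs to this tradition.

The closest work in method is Makowski and Ostroy (1992). They show that efficient incentive-compatible mechanisms in continuum economies pay marginal products up to a lump sum, and they connect individual rationality to an adding-up condition on those products. Gretsky, Ostroy, and Zame (1999) study marginal products in the assignment model, and Lemma 3(a) below is a version of this principle. Moulin (1990) studies welfare bounds alongside monotonicity in the population. My contribution is the exact equivalence, for every $\kappa$, between a bound on losses and a physical property of the feasible set, together with the resulting sharp tradeoffs.

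In congestion pricing, Guo and Yang (2010) and Jalota et al. (2021) construct Pareto-improving refunds. Their general constructions let refunds depend on a traveler's value of time. Nie and Liu (2010) study how the existence of self-financing Pareto improvements depends on the distribution of these values. Hall (2018) obtains Pareto improvements by pricing part of a road when pricing raises throughput. Proposition 1 is a worst-case bound in the style of Roughgarden (2003), but it bounds individual losses from pricing instead of the aggregate loss from not pricing.

Finally, my use of log-concavity follows the familiar comparison with exponential tails (Barlow and Marshall, 1964; Anderson and Renault, 2003).

## 2 Framework

### 2.1 Setup

There is a unit mass of agents. An agent with private type $r\in\mathbb R^d_+$ who receives expected quality $Q\in[0,1]^d$ and pays $p$ has utility $r\cdot Q-p$. A *population* is a type distribution $G$ with a positive continuous density on a compact box $\Theta\subset\mathbb R^d_+$. Kang and Dworczak consider $d=1$.

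A *design* is a distribution $F$ of qualities, and its *tiers* are the points of its support. Under the *benchmark* design $\delta_{Q_0}$, everyone receives $Q_0$ and pays nothing. A *technology* is a set $\mathcal F$ of designs that contains the benchmark. Friction is allowed but not required.

**Example.** A road has $N\ge2$ lanes. Lane $i$ carries a mass $m_i/N$ of commuters, so the loads $m_i\ge 0$ average to one. Its quality is $\psi(m_i)$, where $\psi:[0,N]\to[0,1]$ is continuous, concave, and strictly decreasing. The loads induce the *lane design* $\sum_i(m_i/N)\delta_{\psi(m_i)}$, and $Q_0=\psi(1)$. Congestion has *degree* $\beta\ge1$ if $\psi(m)=\psi(0)-bm^\beta$ with $b>0$. It is *linear* if $\beta=1$.

### 2.2 Outcomes

A mechanism $(Q(\cdot),p(\cdot))$ *implements* $F$ if it is incentive-compatible, $\int p\,dG=0$, and $Q(r)$ has distribution $F$. The *gain* of type $r$ is
$$U(r)=r\cdot(Q(r)-Q_0)-p(r).$$
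For any compactly supported $G$, define
$$A(F,G)=\max\ \mathbb E[r\cdot(Q-Q_0)],$$
where the maximum is over couplings of $r\sim G$ and $Q\sim F$. On a fixed box, $A$ is Lipschitz in the 1-Wasserstein distance in both arguments, and hence weakly continuous.

**Lemma 1.** *For every population $G$ and design $F$, some mechanism implements $F$. All such mechanisms have the same gain function $U$, and $\int U\,dG=A(F,G)$. For populations on a fixed box, $U$ is continuous in the supremum norm under weak convergence of $(F,G)$.*

This is a consequence of Brenier's theorem; see Appendix A.1.

### 2.3 Efficiency and Pareto Improvements

By Lemma 1, $A(F,G)$ is the *average gain*. The *largest loss* is
$$L(F,G)=-\min_{r\in\Theta}U(r).$$
I omit $G$ when it is fixed. A design is a *Pareto improvement* if $L\le0<A$, and a *strict* one if $L<0$.

Let $W(G)=\sup_{F\in\mathcal F}A(F,G)$. A feasible design that attains $W(G)$ is *efficient*. Since $A$ maximizes over all couplings, a designer who observed types could not obtain more than $W(G)$.

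### 2.4 Feasible Policies

The characterization uses two axioms. In both, $Q$ and $Q'$ are random qualities on a common probability space.

**Axiom 1 (Randomization).** *If the laws of $Q$ and $Q'$ are feasible, so is the law of $\alpha Q+(1-\alpha)Q'$ for every $\alpha\in[0,1]$.*

**Axiom 2 (Free Disposal).** *If the law of $Q$ is feasible and $0\le Q'\le Q$, the law of $Q'$ is feasible.*

Axiom 1 lets the designer toss a coin between two assignments. Unlike the randomization axiom of Kang and Dworczak, it allows these assignments to use different designs. Axiom 2 lets the designer lower quality, for instance by adding delay.

A technology is *regular* if it is weakly closed and satisfies both axioms. The *completion* of a technology is the smallest regular technology containing it.

**Lemma 2.** *A design $F$ belongs to the completion of $\mathcal F$ if and only if $A(F,G)\le W(G)$ for every finitely supported $G$ on $\mathbb R^d_+$. Completion does not change $W$.*

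The proof is in Appendix A.1. I now define the central property.

**Definition 1.** *For $\theta\in(0,1]$, let $F_\theta=\theta F+(1-\theta)\delta_{Q_0}$. For $\kappa\ge0$, the pilot $F^\kappa_\theta$ is the law of*
$$Q_0+\theta^\kappa(Q-Q_0),\qquad Q\sim F_\theta .$$
*A technology is $\kappa$-divisible if $F_\theta^\kappa\in\mathcal F$ for all $F\in\mathcal F$ and $\theta\in(0,1]$. It is divisible if it is $0$-divisible. Its index is the infimum of the $\kappa$ for which its completion is $\kappa$-divisible, or $\infty$ if there is none.*

A pilot has at most one more tier than $F$. Scaling quality differences scales payments and gains by the same factor, so
$$A(F^\kappa_\theta)=\theta^\kappa A(F_\theta),\qquad L(F^\kappa_\theta)=\theta^\kappa L(F_\theta).\tag{1}$$

**Example.** Suppose congestion is linear. Spread a mass $\theta$ of commuters over the lanes in proportion to the loads $m_i$, and give everyone else a uniform lottery over lanes. The new loads are $1+\theta(m_i-1)$, so every quality difference is multiplied by $\theta$. The lottery has expected quality exactly $Q_0$. This is the pilot with $\kappa=1$.

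## 3 Main Results

### 3.1 Statement and Discussion of Main Results

The first result determines the losses that efficient pricing can cause.

**Theorem 1.** *For a regular technology and any $\kappa\ge0$, the following are equivalent.*

1. *The technology is $\kappa$-divisible.*
2. *In every population $G$, every efficient design has $L\le\kappa W(G)$.*
3. *In every population $G$, some efficient design has $L\le\kappa W(G)$.*
4. *For all compactly supported distributions $G_1,G_2$ on $\mathbb R^d_+$ and all $\theta\in(0,1]$,*
$$W\big(\theta G_1+(1-\theta)G_2\big)\ge\theta^{1+\kappa}W(G_1).\tag{2}$$

**Corollary 1.** *The index of a regular technology is the smallest $\kappa\ge0$ such that efficient pricing never costs an agent more than $\kappa$ times the average gain, or $\infty$ if there is none. Efficient pricing harms nobody in any population if and only if the technology is divisible.*

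Statement 1 involves neither preferences nor prices, while statement 2 concerns payoffs in all populations. The equivalence is useful in both directions. For waiting lines, pilots are easy to construct and the bound on losses follows. For nonlinear congestion, I bound losses using the Pigouvian tolls, and the theorem then shows that pilots are feasible.

The second result uses pilots to reduce losses. Suppose that nobody may lose more than $\varepsilon$ times the average gain, where $0\le\varepsilon\le\kappa$. Define
$$z=\frac{1+\kappa}{1+\varepsilon},\qquad S(\kappa,\varepsilon)=\Big(\frac\varepsilon\kappa\Big)^{\kappa}z^{1+\kappa},\qquad S^{\rm lc}(\kappa,\varepsilon)=z\,e^{1-z},$$
with $S(0,0)=1$.

**Theorem 2.** *Let the technology be $\kappa$-divisible, though not necessarily regular. Fix a population, a feasible design $F$ with $A(F)>0$, and $\varepsilon\in[0,\kappa]$. Some pilot $H=F^\kappa_\theta$ satisfies*
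$$L(H)\le\varepsilon A(H)\qquad\text{and}\qquad A(H)\ge S(\kappa,\varepsilon)\,A(F).$$
*If $d=1$ and the population has a log-concave density, then also $A(H)\ge S^{\rm lc}(\kappa,\varepsilon)A(F)$. When $\varepsilon=0$, $H$ is a Pareto improvement, and there are pilots that are strict Pareto improvements with average gain arbitrarily close to $A(H)$.*

**Corollary 2.** *With a divisible technology, in any population, every feasible $n$-tier design with a positive average gain can be replaced by a Pareto improvement with at most $n+1$ tiers and at least the same average gain.*

Thus, with a divisible technology, three tiers can deliver the entire gain of any beneficial two-tier system without harming anyone.

The third result shows that the shares in Theorem 2 are the best possible.

**Theorem 3.** *For each $\kappa>0$, there is a regular $\kappa$-divisible technology with $d=1$ that has the following property. For every $\varepsilon\in[0,\kappa]$ and $\eta>0$, there is a population with $W(G)>0$ in which every feasible design with $L\le\varepsilon A$ satisfies*
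$$A\le\big(S(\kappa,\varepsilon)+\eta\big)W(G).$$
*The same holds with a log-concave population and $S^{\rm lc}$ in place of $S$. For $\kappa=1$, these bounds hold on a two-lane road with linear congestion.*

Since $S(\kappa,0)=0$ for $\kappa>0$, a bound on the index alone does not guarantee that Pareto improvements capture a positive share of the efficient gain. The populations that prove this have heavy tails, so prices can extract very little of the surplus to fund compensation. Log-concavity excludes such tails and gives the share $S^{\rm lc}(\kappa,0)=(1+\kappa)e^{-\kappa}$.

### 3.2 Proofs of Main Results

The proofs rest on two derivatives of the average gain, one in the population and one in the scale of the design. Given the gain function $U$ of $(F,G)$, define
$$P(Q)=\max_{r\in\Theta}\big[r\cdot(Q-Q_0)-U(r)\big].$$
Incentive compatibility gives $P(Q(r))=p(r)$, so budget balance gives $\int P\,dF=0$. Also, $P(Q_0)=L(F,G)$. Since $r\cdot(Q-Q_0)\le U(r)+P(Q)$, every design $F'$ and distribution $G'$ on $\Theta$ satisfy
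$$A(F',G')\le\int U\,dG'+\int P\,dF',\tag{3}$$
with equality at $(F,G)$.

**Lemma 3.** *(a) Let $G_1,G_2$ be populations on the same box, let $G^s=sG_1+(1-s)G_2$, and let $U_s$ be the gain function of $(F,G^s)$. Then*
$$\frac{d}{ds}A(F,G^s)=\int U_s\,d(G_1-G_2).$$
*(b) Fix a population and let $a(\theta)=A(F_\theta)$, with $a(0)=0$. Then $a$ is continuous and concave on $[0,1]$, continuously differentiable on $(0,1]$, and*
$$\theta a'(\theta)=-L(F_\theta).\tag{4}$$

*Proof.* By (3), $\int U_s\,d(G_1-G_2)$ is a supergradient of $s\mapsto A(F,G^s)$ at $s$. Likewise, $\int P_\theta\,dF-P_\theta(Q_0)$ is a supergradient of $a$ at $\theta$, where $P_\theta$ is the function $P$ associated with $F_\theta$. Budget balance reads
$$\theta\int P_\theta\,dF+(1-\theta)P_\theta(Q_0)=0,$$
so this supergradient equals $-L(F_\theta)/\theta$. Both supergradients are continuous by Lemma 1. A function with a continuous selection of supergradients is concave and has that selection as its derivative, one-sided at endpoints. Continuity of $a$ at zero follows from continuity of $A$. ∎

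Equation (4) says that a design has losers exactly when moving a few of its places back to the benchmark would raise its average gain.

**Proof of Theorem 1.**

*1 implies 2.* If $F$ is efficient, feasibility of its pilots and (1) give $\theta^\kappa a(\theta)\le a(1)$ for all $\theta$. The left derivative at $\theta=1$ is therefore nonnegative: $\kappa a(1)+a'(1)\ge0$. By (4), $L(F)\le\kappa W(G)$.

*2 implies 3.* An efficient design exists because $\mathcal F$ is compact and $A$ is continuous.

*3 implies 4.* By continuity of $W$, it suffices to consider populations $G_1,G_2$ on a common box. The function $w(s)=W(G^s)$ is Lipschitz. Take $s\in(0,1)$ at which it is differentiable, and let $F$ be the efficient design for $G^s$ given by statement 3. The function $s'\mapsto A(F,G^{s'})$ lies below $w$ and touches it at $s$, so their derivatives agree there. By Lemma 3(a),
$$s\,w'(s)=\int U_s\,dG^s-\int U_s\,dG_2\le w(s)+\kappa w(s).$$
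Hence $s^{-(1+\kappa)}w(s)$ is nonincreasing on $(0,1]$. Comparing $s=\theta$ with $s=1$ gives (2).

*4 implies 1.* Fix $F\in\mathcal F$, $\theta\in(0,1)$, and a finitely supported $G$. Take an optimal coupling $(r,Q)$ of $G$ and $F_\theta$. After enlarging the probability space, there is an event $E$ of probability $\theta$ such that $Q\sim F$ conditional on $E$ and $Q=Q_0$ off $E$. Let $G_1$ and $G_2$ be the conditional laws of $r$ on and off $E$. Then
$$A(F^\kappa_\theta,G)=\theta^{1+\kappa}\,\mathbb E[r\cdot(Q-Q_0)\mid E]\le\theta^{1+\kappa}W(G_1)\le W(G).$$
By Lemma 2, $F^\kappa_\theta\in\mathcal F$. ∎

Statement 1 also implies statement 4 without regularity: give the pilot's $1-\theta$ benchmark places to $G_2$ and the rest to $G_1$. By Lemma 2 and Theorem 1, the completion of a $\kappa$-divisible technology is therefore $\kappa$-divisible.

**Proof of Theorem 2.** Elementary calculus gives
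$$S(\kappa,\varepsilon)=\inf_t\frac{(1-t)^{1+\kappa}}{1-(1+\varepsilon)t},\qquad S^{\rm lc}(\kappa,\varepsilon)=\inf_t\frac{e^{-(1+\kappa)t}}{1-(1+\varepsilon)t},\tag{5}$$
where $0\le t<1/(1+\varepsilon)$. For $\varepsilon>0$, the first infimum is attained at $1-t=\varepsilon z/\kappa$. The second is always attained at $1-(1+\varepsilon)t=1/z$. Setting $t=0$ shows that both shares are at most one.

Let $\theta$ be the smallest maximizer of $\theta^\varepsilon a(\theta)$ on $[0,1]$, and let $H=F^\kappa_\theta$. Since $a(0)=0<a(1)$, both $\theta$ and $a(\theta)$ are positive. If $\theta=1$, then $H=F$ and $\varepsilon a(1)+a'(1)\ge0$, so (4) gives the required bounds.

Suppose $\theta<1$. Then $\theta a'(\theta)=-\varepsilon a(\theta)$, so (1) and (4) give $L(H)=\varepsilon A(H)$. With $t=1-\theta$, concavity yields
$$0<a(1)\le a(\theta)+t\,a'(\theta)=\frac{a(\theta)}\theta\,\big[1-(1+\varepsilon)t\big].$$
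Since $A(H)=\theta^{1+\kappa}\,a(\theta)/\theta$, the first formula in (5) gives $A(H)\ge S(\kappa,\varepsilon)A(F)$.

Now let $d=1$. Write $x(u)=F^{-1}(u)-Q_0$ and $u_0=F(Q_0)$. The optimal coupling is assortative, so for every $\sigma\in(0,1]$,
$$\frac{a(\sigma)}\sigma=\int_0^{u_0}x(u)\,G^{-1}(\sigma u)\,du+\int_{u_0}^1x(u)\,G^{-1}\big(1-\sigma(1-u)\big)\,du.\tag{6}$$
If the density is log-concave, so are $G$ and $1-G$ (Bagnoli and Bergstrom, 2005). Hence $G^{-1}(e^{-t}u)$ is convex in $t$, and $G^{-1}(1-e^{-t}(1-u))$ is concave in $t$. Because $x\le0$ in the first integral and $x\ge0$ in the second, $\Phi(t)=e^ta(e^{-t})$ is concave. At $t=\log(1/\theta)$, the first-order condition reads $\Phi'(t)=(1+\varepsilon)\Phi(t)$. Therefore
$$0<a(1)=\Phi(0)\le\Phi(t)\big[1-(1+\varepsilon)t\big].$$
Since $A(H)=e^{-(1+\kappa)t}\Phi(t)$, the second formula in (5) applies.

Finally, let $\varepsilon=0$. Then $\theta$ is the smallest maximizer of the concave function $a$, so $a'(\sigma)>0$ for $0<\sigma<\theta$. By (1) and (4), each such $F^\kappa_\sigma$ is a strict Pareto improvement. Its average gain tends to $A(H)$ as $\sigma\uparrow\theta$. ∎

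Theorem 3 is proved in Appendix A.2, where the two expressions in (5) reappear as upper bounds.

## 4 Applications

### 4.1 Lane Pricing

Let the road technology be the completion of the set of lane designs, and define
$$\kappa_\beta=\frac1{(1+\beta)^{1/\beta}-1}.$$

**Proposition 1.** *Every road with $N\ge2$ lanes has index at least $1$. With congestion of degree $\beta$, the index is at most $\kappa_\beta$ and converges to $\kappa_\beta$ as $N\to\infty$. In particular, it equals $1$ under linear congestion.*

The proof is in Appendix A.3. The proposition shows that adding lanes does not remove the worst-case tradeoff. The lower bound uses a small group of commuters who do not mind delay. Serving them differently requires slowing an entire lane.

Theorem 2, applied to an efficient lane design, now gives the following.

**Corollary 3.** *Suppose that congestion has degree $\beta$ and values of time have a log-concave density. Some Pareto improvement with at most $N+1$ tiers has average gain at least $(1+\kappa_\beta)e^{-\kappa_\beta}W(G)$.*

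With linear congestion, the share is $2/e\approx0.74$. On two lanes it is achieved by three options: a fast lane, a slow lane, and a fair lottery between them. By Theorem 3, no richer system guarantees more. Without log-concavity, the designer can still cap losses at $\varepsilon\le1$ times the average gain while retaining the share $4\varepsilon/(1+\varepsilon)^2$. For example, a cap of one third retains three quarters.

With quartic congestion, $\kappa_4\approx2.02$ and the share in Corollary 3 exceeds $0.40$. For $\beta>1$, the improvement may require randomizing lane loads and adding delay, and I do not claim that this share is sharp for roads.

### 4.2 Waiting in Line

The designer divides arrivals and processing capacity among any number of lines. Quality in a line depends on the ratio of its arrival share to its capacity share. The benchmark is a single line.

**Proposition 2.** *The waiting-line technology is divisible.*

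*Proof.* Multiply all arrival and capacity shares by $\theta$, and open one more line with both shares equal to $1-\theta$. The old lines keep their qualities, as do any lotteries over them. The new line has quality $Q_0$. ∎

An efficient line design therefore harms nobody, however convex waiting time is. Lines and lanes can have the same congestion function and yet different indices, so the difference between them is not due to friction.

### 4.3 Public Provision With Heterogeneous Quality

Suppose that quality $Q$ requires a vector of resources $K(Q)$, where $K$ is continuous. For housing, $Q$ could describe size and location, while $K$ records land and materials. A design is feasible if $\int K\,dF\le K(Q_0)$.

**Proposition 3.** *The public-provision technology is divisible.*

*Proof.* If $F$ is feasible, then $\int K\,dF_\theta=\theta\int K\,dF+(1-\theta)K(Q_0)\le K(Q_0)$. ∎

By Corollary 2, any plan that raises total surplus can be made harmless by keeping a suitable share of standard units. This requires no sacrifice of surplus.

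### 4.4 Insurance Under Adverse Selection

Let $d=1$ and $Q_0\in(0,1)$. Covering the agent at rank $u$ costs $C(u)$ per unit, where $C$ is positive, continuous, and strictly increasing. A design is feasible if
$$\int_0^1C(u)\big[F^{-1}(u)-Q_0\big]\,du\le0.$$
I hold $C$ fixed as the population varies.

**Proposition 4.** *The insurance technology has infinite index. For every $\kappa\ge0$, there is a population with $W(G)>0$ in which every efficient design has $L>\kappa W(G)$.*

*Proof.* The constraint is $A(F,G_C)\le0$, where $G_C$ has quantile function $C$. The technology is thus regular, by the first part of the proof of Lemma 2. Take a nondegenerate $F$ for which the constraint binds. Apply (6) with $C$ in place of $G^{-1}$. Because $C$ is strictly increasing, the right-hand side is strictly larger at $\sigma<1$ than at $\sigma=1$, where it is zero. No pilot of $F$ with $\theta<1$ is therefore feasible, for any $\kappa$.

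By Theorem 1, statement 3 fails in some population. In that population $W(G)>0$, since otherwise the benchmark would be an efficient design with $L=0$. ∎

A small pilot attracts the costliest agents to its upgrades and the cheapest agents to its downgrades. Shrinking the differences in coverage does not offset this selection.

## 5 Concluding Remarks

For regular technologies, the worst-case harm from efficient pricing, relative to its average gain, is determined by how much a policy must be weakened to run at a smaller scale. When no weakening is needed, protecting every agent takes at most one extra tier and costs no surplus. When the index is positive and finite, it gives sharp general bounds on the surplus that must be sacrificed.

The analysis assumes quasilinear preferences, a fixed set of users, and full return of revenue. It does not cover new users attracted by rebates, nor settings in which agents' status quo allocations differ and are privately known. Whether a comparable index exists in those settings remains open.

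## References

Anderson, S. P., and R. Renault (2003): "Efficiency and Surplus Bounds in Cournot Competition," *Journal of Economic Theory*, 113, 253–264.

Bagnoli, M., and T. Bergstrom (2005): "Log-Concave Probability and Its Applications," *Economic Theory*, 26, 445–469.

Barlow, R. E., and A. W. Marshall (1964): "Bounds for Distributions with Monotone Hazard Rate, I," *Annals of Mathematical Statistics*, 35, 1234–1257.

Brenier, Y. (1991): "Polar Factorization and Monotone Rearrangement of Vector-Valued Functions," *Communications on Pure and Applied Mathematics*, 44, 375–417.

Chao, H.-P., and R. Wilson (1987): "Priority Service: Pricing, Investment, and Market Organization," *American Economic Review*, 77, 899–916.

Cramton, P., R. Gibbons, and P. Klemperer (1987): "Dissolving a Partnership Efficiently," *Econometrica*, 55, 615–632.

Gershkov, A., and P. Schweinzer (2010): "When Queueing Is Better Than Push and Shove," *International Journal of Game Theory*, 39, 409–430.

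Gretsky, N. E., J. M. Ostroy, and W. R. Zame (1999): "Perfect Competition in the Continuous Assignment Model," *Journal of Economic Theory*, 88, 60–118.

Guo, X., and H. Yang (2010): "Pareto-Improving Congestion Pricing and Revenue Refunding with Multiple User Classes," *Transportation Research Part B*, 44, 972–982.

Hall, J. D. (2018): "Pareto Improvements from Lexus Lanes: The Effects of Pricing a Portion of the Lanes on Congested Highways," *Journal of Public Economics*, 158, 113–125.

Jalota, D., K. Solovey, K. Gopalakrishnan, S. Zoepf, H. Balakrishnan, and M. Pavone (2021): "When Efficiency Meets Equity in Congestion Pricing and Revenue Refunding Schemes," arXiv:2106.10407.

Kang, Z. Y. ⓡ P. Dworczak (2026): "Pareto-Improving Pricing: Why 3 Is Better Than 2," arXiv preprint.

Makowski, L., and J. M. Ostroy (1992): "Vickrey–Clarke–Groves Mechanisms in Continuum Economies: Characterization and Existence," *Journal of Mathematical Economics*, 21, 1–35.

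Moulin, H. (1990): "Uniform Externalities: Two Axioms for Fair Allocation," *Journal of Public Economics*, 43, 305–326.

Nie, Y., and Y. Liu (2010): "Existence of Self-Financing and Pareto-Improving Congestion Pricing: Impact of Value of Time Distribution," *Transportation Research Part A*, 44, 39–51.

Roughgarden, T. (2003): "The Price of Anarchy Is Independent of the Network Topology," *Journal of Computer and System Sciences*, 67, 341–364.

Varian, H. R. (1974): "Equity, Envy, and Efficiency," *Journal of Economic Theory*, 9, 63–91.

## Appendix A: Omitted Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** I use Brenier's (1991) theorem in the following form. If two distributions are compactly supported and the first has a density, the coupling that maximizes the expected inner product is unique and is given by the gradient of a convex function. Up to null sets, this is the only such gradient that carries the first distribution to the second.

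A mechanism is incentive-compatible exactly when $Q(r)-Q_0$ is a subgradient of $U$ at each $r\in\Theta$. In that case $U$ is convex and Lipschitz. Apply the theorem to $G$ and the law of $Q-Q_0$. It gives an incentive-compatible allocation, with limits of gradients assigned on the exceptional null set. It also determines $\nabla U$ almost everywhere, and hence $U$ up to a constant. Budget balance fixes the constant through $\int U\,dG=A(F,G)$.

For continuity, let $(F_j,G_j)\to(F,G)$. The gain functions $U_j$ are uniformly Lipschitz and have bounded means. Every subsequence therefore has a further subsequence converging uniformly to a convex function $\tilde U$. The associated functions $P_j$, defined as in Section 3.2, converge uniformly to the function $\tilde P$ associated with $\tilde U$. Passing to the limit gives
$$\int\tilde U\,dG=A(F,G),\qquad\int\tilde P\,dF=0.$$
Thus $r\cdot(Q-Q_0)\le\tilde U(r)+\tilde P(Q)$ holds with equality almost surely under the optimal coupling. It follows that $\nabla\tilde U=\nabla U$ almost everywhere. The means agree, so $\tilde U=U$. ∎

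**Proof of Lemma 2.** For any compactly supported $G$ on $\mathbb R^d_+$ and any $w\ge0$, the set $\{F:A(F,G)\le w\}$ is regular. It is closed by continuity. Any coupling of $r$ with $\alpha Q+(1-\alpha)Q'$, or with $Q'$, extends to a joint law of $(r,Q,Q')$. Axiom 1 then follows from linearity of the expectation, and Axiom 2 from $r\ge0$.

The completion is contained in each such set with $w=W(G)$. This proves necessity and shows that $W$ is unchanged.

For sufficiency, suppose that $F$ is outside the completion. Let $\mathcal K$ be the set of $Q\in L^2([0,1];\mathbb R^d)$ whose law is in the completion. It is convex, bounded, and closed, hence weakly compact. Thus $\mathcal K-L^2_+$ is closed and convex. By Axiom 2, it does not contain a random variable $Y$ with law $F$. Strict separation gives $R\in L^2_+$ with
$$\mathbb E[R\cdot Y]>\sup_{Q\in\mathcal K}\mathbb E[R\cdot Q].$$
Qualities are bounded, so $R$ can be approximated by a nonnegative simple function without losing the strict inequality. Let $G$ be its law. Since Lebesgue measure is nonatomic, any coupling of $G$ with a feasible design is the law of $(R,Q)$ for some $Q\in\mathcal K$. Hence $A(F,G)>W(G)$. ∎

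### A.2 Proof of Theorem 3

*The technology.* Let $Q_0=1/2$, $x=Q-Q_0$, and $\ell(y)=y(2y)^{1/\kappa}$. Declare a design feasible if, for some $y\in[0,1/2]$,
$$x\le y\ \text{ almost surely},\qquad\mathbb E[\max\{x,-y\}]\le-\ell(y).$$
This set is closed and satisfies Axiom 2. It satisfies Axiom 1 because $\ell$ and $(x,y)\mapsto\max\{x,-y\}$ are convex. It is $\kappa$-divisible because $\ell(\theta^\kappa y)=\theta^{1+\kappa}\ell(y)$.

It contains the two-point design $F^y$ with $x=\pm y$ and mean $-\ell(y)$. For $\kappa=1$, these are exactly the lane designs of the two-lane road with $\psi(m)=1-m/2$. That road's technology is thus contained in this one and contains every $F^y$, so the argument below also applies to it.

By homogeneity, there is $D>0$ such that $\max_{y\ge0}[by-\ell(y)]=Db^{1+\kappa}$ for all $b\ge0$.

*The populations.* Let $r=1+\delta Z$, where $Z$ has a symmetric, positive, continuous density on $[-M,M]$ and $0<\delta<1/M$. Define
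$$B(t)=\sup_{s\ge0}\mathbb E\Big[\big((1-t)|Z|+ts\big)\mathbf 1\{|Z|>s\}\Big],$$
so that $B(0)=\mathbb E|Z|$. As $y\to0$, the two masses of $F^y$ tend to $1/2$, and $A(F^y)=\delta y\,(B(0)+o(1))-\ell(y)$. Choosing $y$ to maximize $\delta yB(0)-\ell(y)$ gives
$$W(G)\ge(1-o(1))\,D\,(\delta B(0))^{1+\kappa}\qquad\text{as }\delta\to0.\tag{7}$$

*An upper bound for all designs.* Fix $0\le t<1/(1+\varepsilon)$ and a feasible design with parameter $y$. Its allocation $x(r)$ is nondecreasing. Since $U'=x$,
$$(1-t)A+tU(1)=T(x),\qquad T(x):=\mathbb E\Big[r\,x(r)-t\int_1^rx(s)\,ds\Big].$$
The functional $T$ is linear, and
$$T(\mathbf 1\{r<s\})=\mathbb E[r\mathbf 1\{r<s\}]+t\big(\min\{1,s\}-\mathbb E\min\{r,s\}\big)\ge0$$
by Jensen's inequality. So $T$ is nonnegative on nonnegative nonincreasing functions. In particular, $T(x)\le T(\tilde x)$ for $\tilde x=\max\{x,-y\}$.

Regard $\tilde x$ as a function of $Z$. Then
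$$T(\tilde x)=\mathbb E[\tilde x]+\delta\,\mathbb E\Big[Z\tilde x(Z)-t\int_0^Z\tilde x\Big].$$
By symmetry, the last expectation depends only on the odd part of $\tilde x$. On $(0,M)$, that part is nondecreasing with values in $[0,y]$. It is thus a mixture of unit steps with total weight at most $y$, and each step contributes at most $B(t)$. Therefore
$$T(x)\le\delta yB(t)-\ell(y)\le D\,(\delta B(t))^{1+\kappa}.$$
If $L\le\varepsilon A$, then $U(1)\ge-\varepsilon A$, so $T(x)\ge[1-(1+\varepsilon)t]A$. Together with (7), this gives, uniformly over such designs,
$$\frac A{W(G)}\le(1+o(1))\,\frac{\big(B(t)/B(0)\big)^{1+\kappa}}{1-(1+\varepsilon)t}.\tag{8}$$

*Two choices of density.* If the density at $\zeta$ is proportional to $(1+|\zeta|)^{-2}$, then $s\Pr(|Z|>s)\le1$. Hence $B(t)\le(1-t)B(0)+1$, while $B(0)\to\infty$ as $M\to\infty$.

If the density is proportional to $e^{-|\zeta|}$, it is log-concave, and $|Z|$ is stochastically dominated by a unit exponential. Hence $B(t)\le\sup_{s\ge0}(s+1-t)e^{-s}=e^{-t}$, while $B(0)\to1$.

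In each case, choose $t$ to nearly attain the corresponding infimum in (5), then take $M$ large, and then take $\delta$ small. The theorem follows from (8). ∎

### A.3 Proofs for Section 4.1

For congestion of degree $\beta$, all gains are proportional to $b$, so I divide them by $b$. Write $\gamma=(1+\beta)^{1/\beta}$, so that $\kappa_\beta=1/(\gamma-1)$.

**Upper bound.** Let $\kappa=\kappa_\beta$ and define
$$c(m)=\Big(1-\frac\kappa\beta\Big)m+\frac\kappa\beta\,m^{1-\beta}.$$
The argument uses the following inequality for a single lane.

**Lemma 4.** *The function $c$ is positive on $(0,\infty)$. For each $v>0$, there is a $\lambda$ such that*
$$c(m)\,\tau\ge v-\lambda(m-1)\tag{9}$$
*whenever $m>0$, $\tau\ge\max\{0,\,v+1-m^\beta\}$, and, if $m<1$, also $\tau\ge\beta m^\beta$.*

*Proof.* If $\beta=1$, then $c\equiv1$ and $\lambda=1$ works. Let $\beta>1$, and define
$$q(m)=\frac1{m-1}-\frac\beta{m^\beta-1},\qquad m>1.$$
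This function is strictly decreasing: with $m=e^{2t}$, the inequality $q'(m)<0$ reduces to $\sinh(\beta t)>\beta\sinh t$. Moreover, $q(1+)=(\beta-1)/2$ and $q(\gamma)=\kappa-1$. Hence $\kappa<\beta$, and $c$ is positive.

Let $\mu=(1+v)^{1/\beta}$ and
$$\lambda_1=\beta+(\kappa-1)v,\qquad\lambda_2=\frac v{\mu-1},\qquad\lambda=\max\{\lambda_1,\lambda_2\}.$$
Then $\lambda_2-\lambda_1=v\,[q(\mu)-q(\gamma)]$. For $m\ge\mu$, the right-hand side of (9) is nonpositive, so (9) holds. It also holds wherever
$$f(m):=c(m)(\mu^\beta-m^\beta)-v+\lambda(m-1)$$
is nonnegative.

By Rolle's theorem, a nonzero linear combination of four real powers has at most three positive zeros, counted with multiplicity. The function $f$ is such a combination, with exponents $1-\beta$, $0$, $1$, and $1+\beta$. It tends to $+\infty$ at zero and to $-\infty$ at infinity. In addition,
$$f(1)=0,\qquad f'(1)=\lambda-\lambda_1,\qquad f(\mu)=(\mu-1)(\lambda-\lambda_2).$$

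*Case 1: $\mu\ge\gamma$.* Here $\lambda=\lambda_1$, so $1$ is a zero of multiplicity at least two. Thus $f$ changes sign exactly once, from positive to negative, and beyond that point it can vanish only at $1$. Since $\mu>1$ and $f(\mu)\ge0$, we have $f\ge0$ on $(0,\mu]$.

*Case 2: $\mu<\gamma$.* Here $\lambda=\lambda_2$, so $f(\mu)=0$ and $f'(1)>0$. The third zero $m_0$ must lie in $(0,1)$. Hence $f\ge0$ on $(0,m_0]\cup[1,\mu]$, and $f<0$ on $(m_0,1)$.

Let $m_*=\mu/\gamma<1$, so that $\mu^\beta-m_*^\beta=\beta m_*^\beta$. Substitution gives
$$\frac{\kappa(\mu-1)}{m_*}f(m_*)=\Psi(\mu):=(\mu-1)\Big[\kappa^2+\frac{\kappa(\beta-\kappa)}{1+\beta}\mu^\beta\Big]-(\mu^\beta-1).$$
The function $\Psi$ is also a combination of four powers, and its leading coefficient is positive. Using $\gamma^\beta=1+\beta$ and $\gamma=(1+\kappa)/\kappa$, we get $\Psi(1)=\Psi(\gamma)=0$ and
$$\Psi'(\gamma)=\beta\Big[\kappa-\frac{1+\kappa}\gamma\Big]=0.$$
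These exhaust its zeros, so $\Psi\ge0$ on $[1,\infty)$. Thus $f(m_*)\ge0$, which implies $m_*\le m_0$.

It remains to treat $m_*\le m<1$. In that range,
$$c(m)\tau\ge\beta m^\beta c(m)=(\beta-\kappa)m^{1+\beta}+\kappa m.$$
This bound increases in $m$, while the right-hand side of (9) decreases. At $m_*$, their difference is $f(m_*)\ge0$. ∎

Now fix a population. By compactness and Lemma 2, some lane design is efficient. Let $\bar r_i$ be the mean type in lane $i$ under an optimal assignment, and define the Pigouvian toll $\tau_i=\beta\bar r_im_i^\beta$, with $\tau_i=0$ for an empty lane.

Moving a small mass of type $r$ from lane $i$ to lane $j$ changes the total cost of delay at the rate $(rm_j^\beta+\tau_j)-(rm_i^\beta+\tau_i)$. By optimality, no lane is empty, and almost every type uses a lane that minimizes $rm_i^\beta+\tau_i$. These tolls and the equal rebate $\rho=\frac1N\sum_im_i\tau_i$ therefore implement the design. Thus
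$$U(r)=\rho+\max_i\big[r(1-m_i^\beta)-\tau_i\big],\qquad A=\frac1N\sum_im_i\bar r_i(1-m_i^\beta).$$
Substituting $\bar r_i=\tau_i/(\beta m_i^\beta)$ gives
$$\rho+\kappa A=\frac1N\sum_ic(m_i)\tau_i.\tag{10}$$

If all loads equal one, then $L=0$. Otherwise the formula for $U$ has both positive and negative slopes, so it has a minimizer $s$ over $\mathbb R$. By convexity, types in lanes with $m_i<1$ are at least $s$, and types in lanes with $m_i>1$ are at most $s$. The latter have positive mass, so $s>0$. Rescale money so that $s=1$.

Let $v=\rho-U(1)$. Then $L\le v-\rho$. Every lane has $\tau_i\ge\max\{0,v+1-m_i^\beta\}$, and lanes with $m_i<1$ have $\tau_i\ge\beta m_i^\beta$.

If $v>0$, average (9) over lanes. Since the loads average to one, (10) gives $\rho+\kappa A\ge v$. If $v\le0$, the same inequality follows from $c>0$. Hence $L\le\kappa A$, and Theorem 1 shows that the road is $\kappa_\beta$-divisible.

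**Lower bounds.** Consider a mass $\zeta/N$ of type $0$, with everyone else of type $1$. Let $V_N(\zeta)$ be $N$ times the efficient gain for this distribution. If the road is $\kappa$-divisible, then (2) with $G_2=\delta_1$ gives
$$V_N(\theta\zeta)\ge\theta^{1+\kappa}V_N(\zeta).\tag{11}$$
In any assignment, let $\zeta_i/N$ be the mass of type $0$ in lane $i$, so that $0\le\zeta_i\le m_i$.

First take a general $\psi$, with a supergradient $-b<0$ at $1$. Using $\sum_i(m_i-1)=0$,
$$\sum_i(m_i-\zeta_i)\big[\psi(m_i)-\psi(1)\big]\le b\sum_i\big[\zeta_i(m_i-1)-(m_i-1)^2\big]\le\frac{b\zeta^2}4.$$
So $V_N(\theta\zeta)=O(\theta^2)$. For $\zeta\in(N-1,N)$, giving type $1$ its own lane shows that $V_N(\zeta)>0$. Letting $\theta\to0$ in (11) yields $\kappa\ge1$.

Now take congestion of degree $\beta$, and define
$$h(\zeta)=\max_{m\ge0}\big[(m-\zeta)(1-m^\beta)+\beta(m-1)\big].$$
The function $h$ is convex with $h(0)=0$, so $\sum_ih(\zeta_i)\le h(\zeta)$. Hence $V_N(\zeta)\le h(\zeta)$.

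The derivative of the maximand, divided by $m^\beta$, is $(1+\beta)(m^{-\beta}-1)+\beta\zeta/m$. This decreases in $m$ and vanishes at $m=\zeta=\gamma$. Thus $V_N(\gamma)\le h(\gamma)=\beta(\gamma-1)$.

For fixed $\zeta>\gamma$ and $N>\zeta$, put type $0$ alone in one lane and spread type $1$ evenly over the others. This gives
$$V_N(\zeta)\ge(N-\zeta)\Big[1-\Big(\frac{N-\zeta}{N-1}\Big)^\beta\Big]\longrightarrow\beta(\zeta-1)\qquad\text{as }N\to\infty.$$
Let $\underline\kappa$ be the lower limit of the indices as $N\to\infty$. Taking $\theta=\gamma/\zeta$ in (11) yields
$$\gamma-1\ge(\gamma/\zeta)^{1+\underline\kappa}(\zeta-1)\qquad\text{for all }\zeta>\gamma.$$
The two sides agree at $\zeta=\gamma$, so the right-hand side has a nonpositive derivative there. This says that $1+\underline\kappa\ge\gamma/(\gamma-1)$, or $\underline\kappa\ge\kappa_\beta$. Together with the upper bound, this proves Proposition 1. ∎
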